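# Quasi-convex Feasibility Problems: A Short Proof of the Convergence Rates of Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, Yu and Yip established convergence rates of subgradient methods for the consistent quasi-convex feasibility problem in six theorems, one for each combination of two stepsize rules and three control schemes. We give a short, self-contained proof that treats all the controls at once. We assume a Hölder condition of order $\beta$, between points of the constraint set and arbitrary points, and a Hölder-type error bound of order $q$. For the constant stepsize and $q\ge2\beta$, the expected squared distance to the solution set approaches an explicit tolerance at a linear rate. For the dynamic stepsize, the iterates converge to a solution linearly if $q=\beta$ and at the rate $k^{-\beta/(2(q-\beta))}$ if $q>\beta$, in root mean square when the control is random. The original theorems follow, with their tolerances, after two corrections that are shown by examples to be needed. The Hölder condition cannot be confined to the constraint set, and two of the constant stepsize estimates for $q=2\beta$ can fail for large stepsizes.

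*Keywords:* quasi-convex feasibility problem, subgradient method, control scheme, error bound, convergence rate

*2010 MSC:* 65K05, 90C26, 49M37

## 1. Introduction

Let $f_i$, $i\in I:=\{1,\dots,m\}$, be continuous quasi-convex functions on $\mathbb R^n$, and let $X\subseteq\mathbb R^n$ be closed and convex. The quasi-convex feasibility problem (QFP) asks for a point of

$$S:=\{x\in X: f_i(x)\le0\ \text{ for each } i\in I\}. \tag{1.1}$$

We assume throughout that $S\ne\emptyset$.

For convex functions, subgradient methods for (1.1) are classical; see [1]. Censor and Segal [3] extended them to the QFP and proved convergence. Hu, Li, Yu and Yip [4] then obtained convergence rates under a Hölder condition and a Hölder-type error bound. They considered the constant and dynamic stepsizes, each with the $\alpha$-most violated constraints control, the $s$-intermittent control and the stochastic control. Their main results are [4, Theorems 3.2 and 3.8], together with the companion Theorems 3.4, 3.6, 3.10 and 3.12.

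The proofs in [4] treat these six cases separately. They use eight basic inequalities, three preliminary lemmas drawn from other papers and, for the rate in Theorem 3.8, a separately proved global convergence theorem. General rate theories are also available, for averaged fixed point iterations [2] and for monotone randomized algorithms [13]. These require a monotonicity that the constant stepsize iteration lacks.

In this paper, we follow a single constraint over a single window of iterations. All three controls have the following property: *with probability at least $\pi$, some constraint whose current violation is at least $\alpha$ times the largest one is selected within $s$ iterations.* One estimate (Lemma 3.2) turns this property into a lower bound on the residuals met in the window. It is accurate enough to keep the tolerances of [4] for every control. The rates then follow from a tangent line inequality, and convergence of the iterates under the dynamic stepsize is a consequence of the rate.

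Thus the case analysis over controls and the global convergence theorem both disappear, and no lemma is imported. The proof consists of three short lemmas and the proofs of Theorem 3.1 (constant stepsize, $q\ge2\beta$) and Theorem 3.2 (dynamic stepsize, $q\ge\beta$).

The individual tools are known, and our contribution is their arrangement around Definition 3.1 and Lemma 3.2.

- Lemma 2.1 is due to Konnov [10], and Lemma 3.1 is the usual one-step estimate. Comparing iterates within a window is the standard approach to intermittent controls; see [1] and [4, Lemmas 3.3 and 3.7].
- The tangent argument for the constant stepsize appears in [5, Lemma 2.2]; see also [7]. The sublinear recursion is treated in [12, p. 46], and by convexity, as here, in [13, Lemma 3]. The final ball argument is a standard property of Fejér monotone sequences [1, Theorem 2.16].
- The controls closest to Definition 3.1 are the deterministic double-layer controls of Kolobov, Reich and Zalas [8], and the random controls of Polyak [11], which select a violated constraint with positive probability; see also [9].

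Two points in the statements of [4] need correction, whichever proof is used. First, [4, Definition 2.2] imposes the Hölder condition only between points of $X$. We let one of the two points range over $\mathbb R^n$, as in [6, Definition 2.2], because the main theorems are false otherwise. Second, [4, Theorem 3.2(i)], and [4, Theorem 3.6(i)] when $m=1$, can fail for large stepsizes. Theorem 3.1 gives a valid tolerance for every stepsize.

Section 2 fixes the notation and proves Konnov's inequality. Section 3 proves the rates and recovers the statements of [4]. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\mathrm P_Z$ for the Euclidean projection onto a nonempty closed convex set $Z$, and $\mathrm d(\cdot,Z)$ for the distance to $Z$. The set $S$ is closed and convex. With $t^+:=\max\{t,0\}$, the violation of (1.1) is measured by

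$$F(x):=\max_{i\in I}f_i^+(x).$$

The quasi-subdifferential of $f:\mathbb R^n\to\mathbb R$ at $x$ is

$$\partial^*f(x):=\{g\in\mathbb R^n:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

If $f$ is continuous and quasi-convex, then $\{y:f(y)<f(x)\}$ is an open convex set not containing $x$. Hence $\partial^*f(x)$ contains a unit vector, by separation.

**Lemma 2.1** (Konnov [10]). *Let $\beta,L>0$ and $f(z)\le0<f(x)$. Suppose that $f(y)\le f(z)+L\|y-z\|^\beta$ for each $y\in\mathbb R^n$. Then every unit vector $g\in\partial^*f(x)$ satisfies*

$$\langle g,x-z\rangle\ge(f(x)/L)^{1/\beta}.$$

*Proof.* If $0\le t<(f(x)/L)^{1/\beta}$, then $f(z+tg)\le Lt^\beta<f(x)$. Hence $\langle g,z+tg-x\rangle\le0$, that is, $t\le\langle g,x-z\rangle$. □

## 3. Subgradient methods for the quasi-convex feasibility problem

We work under two assumptions, the Hölder condition and the Hölder-type error bound.

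**Assumption 1.** *There are $\beta\in(0,1]$ and $L>0$ such that $|f_i(y)-f_i(x)|\le L\|y-x\|^\beta$ for each $i\in I$, $x\in X$ and $y\in\mathbb R^n$.*

**Assumption 2.** *There are $q,\kappa>0$ such that $\mathrm d^q(x,S)\le\kappa F(x)$ for each $x\in X$.*

The two methods of [4] differ only in their step lengths, so we state them together.

**Algorithm 3.1.** *Fix $x_1\in\mathbb R^n$ and $\mu\in(0,1]$. At iteration $k$, choose a nonempty set $I_k\subseteq I$, weights $\lambda_{k,i}\ge\mu$ with $\sum_{i\in I_k}\lambda_{k,i}=1$, and unit vectors $g_{k,i}\in\partial^*f_i(x_k)$ for $i\in I_k$. Put $r_{k,i}:=(f_i^+(x_k)/L)^{1/\beta}$ and*

$$x_{k+1}:=\mathrm P_X\Big(x_k-\sum_{i\in I_k}\lambda_{k,i}t_{k,i}g_{k,i}\Big),$$

*where the step lengths follow one of two rules.*

- **(C)** *Constant stepsize $v>0$: $t_{k,i}:=v$ if $r_{k,i}>0$, and $t_{k,i}:=0$ otherwise.*
- **(D)** *Dynamic stepsize: $t_{k,i}:=v_kr_{k,i}$, where $0<\underline v\le v_k\le\overline v<2$.*

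The choices may be random. Let $\mathcal F_k$ be the $\sigma$-algebra generated by those made before iteration $k$. For a deterministic run, all expectations below can be erased.

**Definition 3.1.** *Let $\alpha,\pi\in(0,1]$ and $s\in\mathbb N$. Let $A_k$ be the event that*

$$f_i^+(x_k)\ge\alpha F(x_k)\quad\text{for some } i\in I_k\cup\dots\cup I_{k+s-1}.$$

*We call $\{I_k\}$ an $(\alpha,s,\pi)$-control if $\mathbb P(A_k\mid\mathcal F_k)\ge\pi$ for each $k$.*

**Remark 3.1.** Considering an index that is most violated at $x_k$ shows that each control of [4] has this form.

(a) The $\alpha$-most violated constraints control, $I_k=\{i:f_i^+(x_k)\ge\alpha F(x_k)\}$, is an $(\alpha,1,1)$-control.

(b) The $s$-intermittent control, for which $I_k\cup\dots\cup I_{k+s-1}=I$, is a $(1,s,1)$-control.

(c) The stochastic control, in which $I_k$ is one index drawn uniformly and independently of the past, is a $(1,1,1/m)$-control. Here we take $\mu=1$.

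From now on, $\{x_k\}$ is generated by Algorithm 3.1 with an $(\alpha,s,\pi)$-control. We write $\sigma:=\min\{s,2\}$ and

$$d_k:=\mathrm d(x_k,S),\qquad h_k:=\max_{i\in I_k}r_{k,i},\qquad H_k:=\sum_{j=k}^{k+s-1}h_j,\qquad \rho_k:=\Big(\frac{\alpha F(x_k)}{\sigma L}\Big)^{1/\beta}.$$

So $H_k$ adds up the residuals that the method meets in a window, while $\rho_k$ measures the violation at the start of that window. For $x_k\in X$, Assumption 2 reads

$$\rho_k\ge\gamma\,d_k^{q/\beta},\qquad\text{where }\ \gamma:=\Big(\frac{\alpha}{\sigma\kappa L}\Big)^{1/\beta}. \tag{3.1}$$

**Lemma 3.1.** *Suppose that Assumption 1 holds. For each $z\in S$ and $k\in\mathbb N$,*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\begin{cases}2v\mu h_k-v^2&\text{under (C)},\\ \theta h_k^2&\text{under (D)},\end{cases} \tag{3.2}$$

*where $\theta:=\mu\underline v(2-\overline v)$.*

*Proof.* If $t_{k,i}>0$, then $\langle g_{k,i},x_k-z\rangle\ge r_{k,i}$ by Lemma 2.1. Since $\mathrm P_X$ is nonexpansive and $\|\cdot\|^2$ is convex,

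$$\|x_{k+1}-z\|^2\le\sum_{i\in I_k}\lambda_{k,i}\|x_k-z-t_{k,i}g_{k,i}\|^2\le\|x_k-z\|^2-\sum_{i\in I_k}\lambda_{k,i}\big(2t_{k,i}r_{k,i}-t_{k,i}^2\big).$$

The last sum is at least $2v\mu h_k-v^2$ under (C), and at least $\theta h_k^2$ under (D). □

Taking $z=\mathrm P_S(x_k)$ shows that (3.2) also holds with $d_{k+1}^2$ and $d_k^2$ in place of the squared norms. In particular, each $d_k$ is a bounded random variable. The next lemma is the only place where the event $A_k$ is examined.

**Lemma 3.2.** *Suppose that Assumption 1 holds and $x_k\in X$. On the event $A_k$,*

$$H_k\ge\sigma\rho_k-(s-1)v\quad\text{under (C)},\qquad\qquad H_k\ge\rho_k\quad\text{under (D)}.$$

*Proof.* Choose $j\in\{k,\dots,k+s-1\}$ and $i\in I_j$ with $f_i^+(x_k)\ge\alpha F(x_k)$. By Assumption 1,

$$\sigma\rho_k^\beta\le f_i^+(x_k)/L\le h_j^\beta+\|x_j-x_k\|^\beta.$$

If $s=1$, then $j=k$ and $\sigma=1$, and both claims follow. If $s\ge2$, then $\sigma=2$, and the concavity of $t^\beta$ gives

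$$2\rho_k\le h_j+\|x_j-x_k\|.$$

The iterates from $x_k$ onwards lie in $X$, so $\|x_{l+1}-x_l\|\le\max_{i\in I_l}t_{l,i}$ for $l\ge k$. Hence $\|x_j-x_k\|$ is at most $(s-1)v$ under (C), and at most $2\sum_{l=k}^{j-1}h_l$ under (D). Both claims follow again. □

### 3.1. Subgradient methods with a constant stepsize

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $q\ge2\beta$, and that rule (C) is used with any $v>0$. Put*

$$p:=\frac q{2\beta},\qquad a:=2v\mu\pi\sigma\gamma,\qquad b:=\big(s+2\mu\pi(s-1)\big)v^2,$$

$$\varepsilon:=\max\big\{(b/a)^{1/p},\,pb\big\},\qquad\tau:=1-\frac{pb}{\varepsilon}\in[0,1).$$

*Let $k\ge2$, or let $k=1$ and $x_1\in X$. Then*

$$\mathbb E\,d_{k+\ell s}^2\le\varepsilon+\tau^\ell\big(\mathbb E\,d_k^2-\varepsilon\big)\quad\text{for each }\ell\in\mathbb N.$$

*Proof.* Summing (3.2) over a window gives $d_{k+s}^2\le d_k^2-2v\mu H_k+sv^2$. Since $H_k\ge0$ always, Lemma 3.2 gives $\mathbb E[H_k\mid\mathcal F_k]\ge\pi(\sigma\rho_k-(s-1)v)^+$. Therefore

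$$\mathbb E[d_{k+s}^2\mid\mathcal F_k]\le d_k^2-2v\mu\pi\sigma\rho_k+b. \tag{3.3}$$

Write $u:=d_k^2$. By (3.1), the right-hand side is at most $u-au^p+b$. Using $a\ge b/\varepsilon^p$ and the tangent inequality $t^p-1\ge p(t-1)$, we obtain

$$u-au^p+b\le u-b\big((u/\varepsilon)^p-1\big)\le u-pb\,(u/\varepsilon-1)=\varepsilon+\tau(u-\varepsilon).$$

This bound is affine in $u$. Take expectations and iterate. □

### 3.2. Subgradient methods with a dynamic stepsize

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold with $q\ge\beta$, and that rule (D) is used. Then $\{x_k\}$ converges almost surely to a point $\bar x\in S$, which may depend on the run. Moreover, there are constants $c\ge0$ and $\tau\in(0,1)$ such that, for each $k\in\mathbb N$,*

$$\big(\mathbb E\|x_k-\bar x\|^2\big)^{1/2}\le\begin{cases}c\,\tau^k&\text{if } q=\beta,\\ c\,k^{-\frac{\beta}{2(q-\beta)}}&\text{if } q>\beta.\end{cases}$$

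*Proof.* Summing (3.2) over a window and using the Cauchy–Schwarz inequality gives $d_{k+s}^2\le d_k^2-\theta H_k^2/s$. By Lemma 3.2, for $x_k\in X$,

$$\mathbb E[d_{k+s}^2\mid\mathcal F_k]\le d_k^2-\frac{\theta\pi}{s}\rho_k^2. \tag{3.4}$$

In this proof, put $p:=q/\beta$, $a:=\theta\pi\gamma^2/s$ and $u_\ell:=\mathbb E\,d_{2+\ell s}^2$ for $\ell\ge0$. Then (3.1), (3.4) and Jensen's inequality give

$$u_{\ell+1}\le u_\ell-au_\ell^p.$$

If $p=1$, this yields $u_\ell\le e^{-a\ell}u_0$. If $p>1$ and $u_{\ell+1}>0$, the tangent inequality for the convex function $t^{1-p}$ gives

$$u_{\ell+1}^{1-p}-u_\ell^{1-p}\ge(p-1)u_\ell^{-p}(u_\ell-u_{\ell+1})\ge(p-1)a.$$

Hence $u_\ell\le((p-1)a\ell)^{-\beta/(q-\beta)}$ for $\ell\ge1$.

By (3.2), $\{d_k\}$ is nonincreasing along every run. Consequently $d_k\to0$ almost surely, and $\mathbb E\,d_k^2\le u_{\lfloor(k-2)/s\rfloor}$ for $k\ge2$. So $(\mathbb E\,d_k^2)^{1/2}$ has the asserted decay, with $\tau=e^{-a/(2s)}$ when $q=\beta$.

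Finally, (3.2) with $z=\mathrm P_S(x_k)$ shows that all $x_j$ with $j\ge k$ lie in the closed ball of radius $d_k$ about $z$. Thus $\{x_k\}$ is almost surely a Cauchy sequence. Its limit $\bar x$ belongs to $S$ and satisfies $\|x_k-\bar x\|\le2d_k$. □

### 3.3. The three classical control schemes

The proof of the rates is now finished, and it remains to compare the statements with those of [4]. By Remark 3.1, Theorem 3.2 contains [4, Theorems 3.8 and 3.10]. It also contains [4, Theorem 3.12], because $d_k\le\|x_k-\bar x\|$.

For the constant stepsize, we return to the notation of Theorem 3.1. The estimates of [4] are listed below, with $\varepsilon_0:=(b_0/a_0)^{1/p}$.

| Result in [4] | Control | Estimate | $a_0$ | $b_0$ |
|---|---|---|---|---|
| Theorem 3.2 | Remark 3.1(a) | $d_{k+1}^2\le\tau^kd_1^2+\varepsilon_0$ | $2v\mu(\alpha/(\kappa L))^{1/\beta}$ | $v^2$ |
| Theorem 3.4 | Remark 3.1(b) | $d_{s(k+1)}^2\le\tau^kd_s^2+\varepsilon_0$ | $4v\mu(2\kappa L)^{-1/\beta}$ | $s(1+2\mu)v^2$ |
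| Theorem 3.6 | Remark 3.1(c) | $\mathbb E\,d_k^2\le\tau^kd_1^2+\varepsilon_0$ | $(2v/m)(\kappa L)^{-1/\beta}$ | $v^2$ |

**Corollary 3.1.** *Suppose that Assumptions 1 and 2 hold and that rule (C) is used. Let $x_1\in\mathbb R^n$ and $K:=(\kappa L)^{1/\beta}$. Each estimate in the table holds for some $\tau\in(0,1)$ and all $k\in\mathbb N$, provided that either*

(i) *$q\ge2\beta$ and $pb_0\le\varepsilon_0$, or*

(ii) *$q=2\beta$ and $\varepsilon_0\ge svK$.*

*Proof.* In each row $a\ge a_0$ and $b\le b_0$, so (i) implies $\varepsilon\le\varepsilon_0$.

Under (ii), each $x\in X$ satisfies $\mathrm d^{2\beta}(x,S)\le\kappa F(x)\le\kappa L\,\mathrm d^\beta(x,S)$, and hence $\mathrm d(x,S)\le K$. If $sv\ge K$, then $d_k^2\le K^2\le\varepsilon_0$ for all $k\ge2$. If $sv<K$, then $b\le(3s-2)v^2\le s^2v^2\le\varepsilon_0$, and again $\varepsilon\le\varepsilon_0$.

The estimates now follow from the bound $d_k^2\le\varepsilon_0$ or from Theorem 3.1, after enlarging $\tau$ in two situations.

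- Suppose that $s=1$ and $x_1\notin X$. Either $h_1>0$ or $x_2=\mathrm P_X(x_1)$, so $d_2^2<d_1^2+v^2\le d_1^2+\varepsilon$ on every run. Enlarge $\tau<1$ so that $\mathbb E\,d_2^2-\varepsilon\le\tau d_1^2$, and apply Theorem 3.1 from $k=2$.
- The last row has exponent $k$ in place of $k-1$. Replace $\tau$ by a number in $[\sqrt\tau,1)$ that also satisfies $d_1^2\le\tau d_1^2+\varepsilon_0$. □

**Remark 3.2.** (i) For $q>2\beta$, the stepsize restriction in each of the three theorems of [4] is exactly $pb_0<\varepsilon_0$, solved for $v$. In the first row, for instance, it reads

$$v<(2\mu)^{\frac\beta{\beta-q}}(\kappa L/\alpha)^{\frac1{q-\beta}}(2\beta/q)^{\frac q{2(q-\beta)}}.$$

So Corollary 3.1(i) recovers all these assertions.

(ii) For $q=2\beta$, no restriction on $v$ is made in [4]. Corollary 3.1(ii) covers every $v>0$ in the second row. It does so in the third row if $m\ge2$, and in the first row if $2\mu\alpha^{1/\beta}\le1$. In the remaining cases, Corollary 3.1(i) applies when $a_0\le1$. When $a_0>1$, the estimate of [4] can be false (Example 4.1), and Theorem 3.1 supplies the tolerance $v^2$ instead.

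**Remark 3.3.** Inequalities (3.3) and (3.4) do not use Assumption 2, and they also give the iteration complexity. Let $x_1\in X$, and sum them in expectation over the $\lceil N/s\rceil$ indices $k=1,1+s,\dots$ not exceeding $N$. Jensen's inequality then yields

$$\min_{1\le k\le N}\mathbb E\,F(x_k)\le\frac{\sigma L}{\alpha}\cdot\begin{cases}\Big(\dfrac{b+sd_1^2/N}{2v\mu\pi\sigma}\Big)^{\beta}&\text{under (C)},\\[3mm] \Big(\dfrac{s^2d_1^2}{\theta\pi N}\Big)^{\beta/2}&\text{under (D)}.\end{cases}$$

For $x_1\in X$, this implies assertion (ii) of [4, Theorems 3.1, 3.3, 3.5, 3.7, 3.9 and 3.11]. Their qualitative assertions (i) are not used in this paper, and we do not reprove them.

## 4. Examples

The following examples justify the two corrections to [4]. In each, $X$ is compact, $S=\{0\}$ and $m=\alpha=\mu=s=1$, so the three controls produce the same iterates. The first example concerns large stepsizes.

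**Example 4.1.** Let $X=[-1,1]$ and $f_1(x)=|x|$. Assumptions 1 and 2 hold with $\beta=L=\kappa=1$ and $q=2$. Use rule (C) with $v=1$, so that $a_0=2$ and $\varepsilon_0=1/2$. Starting from $x_1=1/4$, the iterates alternate between $1/4$ and $-3/4$. For every $\tau<1$,

$$d_2^2=\tfrac9{16}>\tau d_1^2+\varepsilon_0.$$

Hence [4, Theorems 3.2(i) and 3.6(i)] fail here.

In the next two examples, the Hölder inequality holds with $\beta=L=1$ for $x,y\in X$, but not for all $y\in\mathbb R^n$.

**Example 4.2.** Let $X=[0,1]\times\{0\}$ and $f_1(\xi,\eta)=\sqrt{(\xi^2-\eta)^+}$. This function is continuous and quasi-convex. On $X$ it equals $\xi$, so Assumption 2 holds with $q=\kappa=1$. At $(\xi,0)$ with $\xi>0$, the only unit quasi-subgradient is $(2\xi,-1)/\sqrt{1+4\xi^2}$. Rule (D) with $v_k\equiv1$ and $x_1=(1,0)$ gives $x_k=(\xi_k,0)$, where

$$\xi_{k+1}=\xi_k\Big(1-\frac{2\xi_k}{\sqrt{1+4\xi_k^2}}\Big).$$

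Then $\xi_k\downarrow0$ and $\xi_{k+1}/\xi_k\to1$. The convergence is therefore not linear, although $q=\beta$.

**Example 4.3.** Let $X=\{x\in\mathbb R^3_+:\|x\|\le3\}$. For $M>0$, consider the convex function

$$f_1(x)=\|x\|+M\sum_{j=1}^3\langle-e_j,x\rangle^+,$$

where $e_1,e_2,e_3$ is the standard basis. On $X$ it equals $\|x\|$, so Assumption 2 holds with $q=2$ and $\kappa=3$. Use rule (C) with $v=1$, so that $a_0=2/3<1$ and $\varepsilon_0=3/2$.

Start from $x_1=e_1$. For $k=1,2$, the vector $x_k/\|x_k\|-Me_{k+1}$ is a subgradient of $f_1$ at $x_k$, and we take its normalization as $g_{k,1}$. As $M\to\infty$, we have $x_3\to e_1+e_2+e_3$. For large $M$, it follows that $d_3^2>5/2=d_1^2+\varepsilon_0$. So the estimate of [4, Theorem 3.2(i)] fails even though $a_0<1$.

## 5. Conclusion

Under the Hölder condition in the form of Assumption 1 and a Hölder-type error bound, we derived the six rate theorems of [4] from one step estimate and one window estimate, correcting the large stepsize case noted in Remark 3.2(ii). The control enters only through the three numbers $\alpha$, $s$ and $\pi$. The same proof therefore covers mixed schemes, such as random reshuffling or selecting the most violated constraint in a uniformly sampled block. It does not require $X$ to be compact.
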